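\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EFX}{\mathrm{EFX}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Compat}{\mathsf{Compat}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\A}{\mathcal{A}}

\title{\bf The Computational Cost of EFX: Surplus Exponents and Sharper Dichotomies for Generalized-Mean Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-freeness up to any good (EFX) together with $p$-mean welfare when $n$ agents with additive valuations share $m=n+c$ goods. Lim, Neoh, and Teh considered two problems: maximizing welfare among EFX allocations (optimization), and deciding whether an EFX allocation attains the global optimum (compatibility). For $c\le3$, they showed that both are tractable if $p\le0$ and NP-hard if $p\in(0,1]$. We sharpen both sides of this dichotomy.

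For $p\le0$ and every $c\ge0$, we solve both problems over allocations of positive welfare with $O(m^{2c+3})$ arithmetic operations, and we prove that both are W[SAT]-hard in $c$. Moreover, time $O(m^{2c-\varepsilon})$ for any fixed $c\ge2$ would give an exponential speedup for satisfiability of general Boolean formulas. This last statement has one exception: compatibility of Nash welfare with the stronger notion EFX$_0$. With constantly many distinct item values, that problem has a randomized algorithm with exponent $3c/2+O(1)$, and a conditional lower bound matches it up to an additive constant. For finite $p\le0$, compatibility is solvable in randomized time $2^c$ times a polynomial whenever the optimum is unique with an inverse-polynomial gap. Finally, for $p\in(0,1)$, we strengthen NP-hardness of compatibility to $\Delta_2^P$-hardness.
\end{abstract}

\section{Introduction}
A division of indivisible goods is usually judged on two counts: whether it treats the agents fairly, and how much value it creates. A prominent standard for the first is \emph{envy-freeness up to any good} (EFX), under which envy must disappear whichever good is taken out of the envied bundle \cite{CKM}. For the second, the \emph{$p$-means} of the agents' utilities range from utilitarian welfare ($p=1$) through Nash welfare ($p=0$) to egalitarian welfare ($p=-\infty$).

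Lim, Neoh, and Teh \cite{LNT} studied the two criteria together when the \emph{surplus} $c=m-n$ of goods over agents is small. Their \emph{optimization} problem asks for the best EFX allocation. Their \emph{compatibility} problem asks whether some EFX allocation is optimal among all allocations. Their main result is a dichotomy for $c\le3$: both problems are solvable in polynomial time if $p\le0$, and NP-hard if $p\in(0,1]$. The algorithm solves $O(n^cm^{2c})$ assignment problems, for a total of $O(m^{3c+3})$ operations. They extend it to compatibility for any fixed $c$, and name parameterized approaches beyond $c\le3$ as a direction for further work.

The dichotomy leaves open how easy the easy side is and how hard the hard side is. Must the exponent grow with the surplus, and at what rate? Is the rate the same for all welfare objectives? For positive $p$, is compatibility in NP at all?

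\subsection{Our Contributions}
We assume additive valuations and treat both EFX and its strengthening EFX$_0$. For $p\le0$, we work with allocations of positive welfare; Section~\ref{sec:prelims} gives the exact problems and the cost model.

In Section~\ref{sec:surplus}, we lower the exponent for $p\le0$ from $3c+3$ to $2c+3$. This step is simple, and our main result is that it is nearly the best possible. Both problems are W[SAT]-hard in $c$, and hence W[$t$]-hard for every $t$. Except in one case, an exponent below $2c$ for even one $c\ge2$ would beat exhaustive search for general formula satisfiability by an exponential factor. These results hold with only eight distinct item values.

In Section~\ref{sec:faster}, we show that the excluded case behaves differently. For compatibility of EFX$_0$ with Nash welfare, our lower bound has exponent $3\lfloor c/2\rfloor$. We give a randomized algorithm with exponent $3c/2+O(1)$ when the number of distinct values is constant. We also show, for finite $p\le0$, that compatibility takes randomized time $2^c$ times a polynomial if the optimum is unique with an inverse-polynomial gap. Independent random values of bounded density have such a gap with high probability.

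In Section~\ref{sec:positive}, we prove that compatibility is $\Delta_2^P$-hard for each fixed $p\in(0,1)$ and each fixed surplus. The problem is in NP for $p=1$. Thus the hard side of the dichotomy splits in two, unless $\mathrm{NP}=\mathrm{coNP}$.

\subsection{Related Work}
\paragraph{Small surplus.}
Complete EFX$_0$ allocations exist for $c\le2$ \cite{AMN} and for $c\le3$ \cite{Mahara}, and a recent preprint reaches $c=4$ \cite{Threshold}. The closest work to ours is \cite{LNT}, from which we take the idea of expressing EFX through thresholds in an assignment problem. We know of no earlier lower bound in terms of $c$ for these problems when $p\le0$. Deltl \cite{Deltl} studies minimum-cost EFX allocations under other parameters, including $m$.

\paragraph{Fairness with optimal welfare.}
Aziz et al.\ \cite{Aziz} and Bu et al.\ \cite{Bu} study utilitarian welfare under fairness constraints. Bouveret and Lang \cite{BL} and Bu and Tao \cite{BT} prove $\Delta_2^P$-completeness results for envy-freeness with maximum utilitarian welfare. Those results need non-additive valuations, whereas ours uses additive valuations and a strictly concave objective.

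\paragraph{Conditional lower bounds.}
We split the variables of a formula into groups, following P\u{a}tra\c{s}cu and Williams \cite{PW}. Like Abboud et al.\ \cite{AHVW}, we start from general formulas. This choice matters because recent preprints announce algorithms contradicting the Exponential Time Hypothesis \cite{KKN,Ring}. We assume neither that hypothesis nor its strong form, and we state our lower bounds as reductions.

\paragraph{Algebraic algorithms.}
Section~\ref{sec:faster} builds on multilinear detection in characteristic two \cite{Koutis,Williams} and on Bj\"orklund's use of determinants for exact cover \cite{Bjorklund}. Eiben, Koana, and Wahlstr\"om \cite{EKW} use related tools for graph problems parameterized above a matching. Our coefficient formula is in the spirit of Lagrange--Good inversion \cite{Good}. Our analysis of random values adapts the winner-gap argument of Beier and V\"ocking \cite{BV}.

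\section{Preliminaries}\label{sec:prelims}
An instance $\mathcal I$ has agents $N=[n]=\{1,\dots,n\}$, a set $G$ of $m=n+c$ goods, and rational values $v_i(g)\ge0$. Its encoding length is $|\mathcal I|$. We write $v_i(B)=\sum_{g\in B}v_i(g)$, and say that $i$ \emph{likes} $g$ if $v_i(g)>0$. The instance is \emph{$d$-valued} if the numbers $v_i(g)$ take at most $d$ distinct values. An \emph{allocation} $\A=(A_1,\dots,A_n)$ partitions all of $G$ into possibly empty bundles. It is \emph{positive} if $v_i(A_i)>0$ for every $i$.

\begin{definition}[EFX and EFX$_0$]
Let $F\in\{\EFX,\EFX_0\}$. Let $\tau_i(B)$ be the maximum of $v_i(B\setminus\{g\})$, taken over the goods $g\in B$ that $i$ likes if $F=\EFX$, and over all $g\in B$ if $F=\EFX_0$. An empty maximum is $0$. An allocation \emph{satisfies $F$} if $v_i(A_i)\ge\tau_i(A_j)$ for all $i,j\in N$.
\end{definition}

\begin{definition}[$p$-mean welfare]
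Let $p\le1$ be a fixed rational number or $-\infty$. Put
\[
W_p(\A)=\Big(\frac1n\sum_{i\in N}v_i(A_i)^p\Big)^{1/p},
\]
read as the geometric mean for $p=0$ and the minimum for $p=-\infty$. If $p\le0$ and $\A$ is not positive, then $W_p(\A)=0$. We write $\OPT$ for the maximum over all allocations, and call allocations attaining it \emph{optimal}.
\end{definition}

We consider two problems.
\begin{itemize}
\item $\Opt(F,p)$, for $p\le0$: among the positive allocations satisfying $F$, find one of maximum welfare, or report that there is none.
\item $\Compat(F,p)$: decide whether some optimal allocation satisfies $F$. For $p\le0$ we assume $\OPT>0$, as in \cite[Theorem~6.2]{LNT}. Our algorithms also find the allocation.
\end{itemize}
For non-integer $p$, the operation count in Theorem~\ref{thm:upper} treats an addition, subtraction, or comparison of sums of $p$-th powers as one operation. The algorithms of \cite{LNT} need such comparisons too. For integer $p$ and for $p=-\infty$, rational arithmetic suffices. Unless stated otherwise, randomized algorithms succeed with probability at least $2/3$.

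The class W[SAT] consists of the parameterized problems that reduce to the following one: given a Boolean formula and a parameter $k$, is there a satisfying assignment with exactly $k$ true variables? It contains W[$t$] for every $t$ \cite{ADF}. Formulas use $\wedge,\vee,\neg$ and have unrestricted depth. Finally, $\Delta_2^P=\mathrm P^{\mathrm{NP}}$. All proofs appear in the appendix.

\section{EFX + $p$-Mean Welfare with Arbitrary Surplus}\label{sec:surplus}
This section concerns $p\le0$, including $p=-\infty$.

\subsection{An Upper Bound}
The EFX thresholds depend on the bundles but not on their owners. It therefore suffices to enumerate the bundles and let one assignment problem choose all the owners.

\begin{theorem}\label{thm:upper}
Fix $p\le0$ and $F\in\{\EFX,\EFX_0\}$. For every $c\ge0$, both $\Opt(F,p)$ and $\Compat(F,p)$ can be solved deterministically with $O(m^{2c+3})$ arithmetic operations.
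\end{theorem}

\subsection{A Nearly Matching Lower Bound}
Define
\[
\kappa(c)=\begin{cases}
3\lfloor c/2\rfloor&\text{for the problem }\Compat(\EFX_0,0),\\
2c&\text{for every other problem }\Opt(F,p)\text{ or }\Compat(F,p)\text{ with }p\le0.
\end{cases}
\]

\begin{theorem}\label{thm:lower}
Fix $p\le0$, $F\in\{\EFX,\EFX_0\}$, and one of the problems $\Opt(F,p)$ and $\Compat(F,p)$. Restrict it to $8$-valued instances whose values have $O(\log m)$ bits.
\begin{enumerate}
\item[(i)] The problem is \emph{W[SAT]}-hard with parameter $c$.
\item[(ii)] Fix $c\ge2$ and $0<\varepsilon<1$, and let $k=\kappa(c)$. Suppose that instances of surplus $c$ can be solved in time $O(m^{k-\varepsilon})$. Then satisfiability of Boolean formulas with $\nu$ variables and size at most $2^{\nu/k}$ can be decided in time $O(2^{(1-\varepsilon/k)\nu})$.
\end{enumerate}
The reductions are deterministic, so (ii) also holds for randomized algorithms.
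\end{theorem}

We know of no satisfiability algorithm of the kind in (ii). If none exists, then whenever $\kappa(c)=2c$ and $c\ge2$, the best exponent lies between $2c$ and $2c+3$ (with the convention of Section~\ref{sec:prelims} for non-integer $p$).

The idea is that high welfare forces $c$ designated agents to take two goods each. Each of these $2c$ goods is chosen freely from a large group, and together they encode an assignment to the variables. A further set of agents must be matched along a path in a network representing the formula. EFX forbids the path to use a vertex whose test fails.

\section{Faster Algorithms for Compatibility}\label{sec:faster}
Compatibility concerns only optimal allocations, and these have additional structure. We exploit it in two ways.

\subsection{Nash Welfare and EFX$_0$}
\begin{theorem}\label{thm:nash}
On $d$-valued instances, $\Compat(\EFX_0,0)$ has a randomized algorithm with running time $f(c,d)\cdot m^{3c/2}\cdot|\mathcal I|^{O(d)}$, where $f$ is computable and the constant in $O(d)$ is absolute.
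\end{theorem}

For each fixed $d\ge8$, this matches Theorem~\ref{thm:lower}(ii) up to an additive constant in the exponent. For large $c$, it is therefore easier to decide whether EFX$_0$ costs any Nash welfare than to find the best EFX$_0$ allocation, unless formula satisfiability admits the speedup above.

The saving comes from the transfer argument by which Nash-optimal allocations are envy-free up to one good \cite{CKM}. In a two-good bundle of such an allocation, nobody envies the good that the owner values less. So we need to guess only one good of each pair. A larger bundle contains at most $3/2$ goods per unit of surplus. Completing the guess is no longer an assignment problem, and we solve it with a determinant over an algebra of dimension $2^c$.

\subsection{Separated and Random Instances}
The instances in Theorem~\ref{thm:lower} have many optimal allocations. For compatibility with finite $p$, ties or near-ties are essential to the hardness. For $0<\gamma<1$, call an instance \emph{$\gamma$-separated} if $\OPT>0$ and every allocation but one has welfare less than $(1-\gamma)\OPT$.

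\begin{theorem}\label{thm:separated}
Fix a finite $p\le0$ and $F\in\{\EFX,\EFX_0\}$, and let $c\ge0$.
\begin{enumerate}
\item[(i)] Given $\gamma$ and a $\gamma$-separated instance, $\Compat(F,p)$ can be solved in randomized time $2^c\poly(|\mathcal I|,1/\gamma)$.
\item[(ii)] Let the values $v_i(g)$ be independent, each with its own density on $[0,1]$ bounded by $\phi$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the instance is $\gamma$-separated, where $1/\gamma=\poly(m,\phi,1/\delta)$. If arithmetic on the sampled values has unit cost, $\Compat(F,p)$ can be solved with probability at least $1-\delta$ in time $2^c\poly(m,\phi,1/\delta)$.
\end{enumerate}
\end{theorem}

In particular, an inverse-polynomial gap extends polynomial-time solvability from constant surplus to surplus $O(\log m)$, using randomization.

\section{Compatibility for Positive $p$}\label{sec:positive}
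For $p=1$, an allocation is optimal exactly when each good goes to an agent who values it most, so compatibility is in NP. For smaller positive $p$, the problem is harder than the NP-hardness in \cite[Theorem~3.1]{LNT} indicates.

\begin{theorem}\label{thm:delta}
Fix $p\in(0,1)$, $F\in\{\EFX,\EFX_0\}$, and any integer $c$. Then $\Compat(F,p)$ is $\Delta_2^P$-hard under many-one reductions on instances with $m=n+c$. In particular, it is in neither \emph{NP} nor \emph{coNP} unless $\mathrm{NP}=\mathrm{coNP}$.
\end{theorem}

Strict concavity makes an agent who receives one very valuable good release all her other goods. We use this effect to make every optimal allocation encode the lexicographically largest satisfying assignment of a formula. EFX then reads off one bit of that assignment.

\section{Conclusion}
For $p\le0$, we have determined how the exponent grows with the surplus, provided that general formula satisfiability admits no exponential speedup. The rate is $2$, except for compatibility of EFX$_0$ with Nash welfare. There it is $3/2$ for randomized algorithms on $d$-valued instances with fixed $d\ge8$. For unrestricted values, that one rate remains open between $3/2$ and $2$. We also leave open whether the algorithms of Section~\ref{sec:faster} can be derandomized. For $p\in(0,1)$ we have proved $\Delta_2^P$-hardness only; the natural membership argument requires exact comparison of sums of radicals.

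\appendix
\section{Proofs for Section~\ref{sec:surplus}}
\subsection{Proof of Theorem~\ref{thm:upper}}
A positive allocation partitions $G$ into $m-c$ nonempty bundles. Every such partition arises from the partition into singletons by $c$ merges of two bundles. We enumerate the at most $m^{2c}$ sequences of merges.

For a resulting partition $\mathcal P$, compute $\theta_i=\max_{B\in\mathcal P}\tau_i(B)$ for all $i$, using $O(nm)$ operations. Join agent $i$ to $B\in\mathcal P$ if $v_i(B)>0$ and $v_i(B)\ge\theta_i$. The perfect matchings of this graph are exactly the positive allocations with bundles $\mathcal P$ that satisfy $F$.

A best matching can be found with $O(n^3)$ operations. For finite $p<0$, use the Hungarian method with costs $v_i(B)^p$. For $p=0$, run the same method multiplicatively. For $p=-\infty$, solve a bottleneck assignment problem. The best result over all $\mathcal P$ solves $\Opt(F,p)$. Repeating with all $\theta_i=0$ computes $\OPT$, and comparing the two results solves $\Compat(F,p)$. \qed

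\paragraph{Zero welfare.}
For $0\le c\le3$, the statements in \cite{LNT} also cover instances in which every allocation satisfying $F$ has welfare zero. Any one of them is then a best one, and our enumeration finds one if we drop the condition $v_i(B)>0$. To see this, add $\epsilon>0$ to all values. An EFX$_0$ allocation exists because $m\le n+3$ \cite{Mahara}. It has no empty bundle, since otherwise some bundle would have two goods and violate EFX$_0$. As there are finitely many allocations, one of them works for a sequence $\epsilon\to0$, and hence for the original values.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $c\ge2$ and $k=\kappa(c)$. A \emph{test formula} over $[D]^k$ is built with $\wedge$ and $\vee$ from atoms ``$x_j\notin Z$'', where $j\in[k]$ and $Z\subseteq[D]$. We first reduce from satisfiability of test formulas, and then derive (i) and (ii).

\paragraph{The network.}
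Represent an atom by a path $s\to u\to t$. Its middle vertex $u$ is a \emph{gate} with test $(j,Z)$, and $x\in[D]^k$ \emph{closes} this gate if $x_j\in Z$. Represent $\wedge$ by series composition and $\vee$ by parallel composition. The result is an acyclic digraph with source $s$, sink $t$, and at least one $s$--$t$ path. No arc joins two gates. By induction, $x$ satisfies the formula if and only if some $s$--$t$ path has no closed gate.

\paragraph{The instance.}
We use three variants of one construction:
\begin{itemize}
\item Variant A for all problems with $p<0$, and for $\Opt(\EFX_0,0)$;
\item Variant B for $\Opt(\EFX,0)$ and $\Compat(\EFX,0)$;
\item Variant C for $\Compat(\EFX_0,0)$.
\end{itemize}
Partition $[k]$ into \emph{blocks}, of size two in Variants A and B and of size three in Variant C. In Variant C with $c$ odd, add a block of two new indices that no gate tests, and extend $x$ to them arbitrarily. In all cases the blocks $J$ satisfy $\sum_J(|J|-1)=c$. The first index of a block is its \emph{lead}. The \emph{partner} $j'$ of an index $j$ is the second index of its block if $j$ is the lead, and is the lead otherwise.

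The goods and agents are as follows. An agent likes only the goods listed for her.
\begin{itemize}
\item Each index $j$ has a set of \emph{options} $X_j=\{g_{j,z}:z\in[D]\}$ and a \emph{hub} good $h_j$. It also has $D$ \emph{keepers}; keeper $(j,z)$ likes $g_{j,z}$ and $h_j$.
\item Each block $J$ has a \emph{collector}, who likes all goods in $X_j$ for $j\in J$.
\item Each vertex $w\ne s$ has a \emph{vertex good} $e_w$. Each vertex $u\ne t$ has a \emph{router}, who likes $e_u$ (if $u\ne s$) and $e_w$ for every arc $u\to w$. If $u$ is a gate with test $(j,Z)$, its router also likes $g_{j,z}$ for $z\in Z$, and all goods in $X_{j'}$.
\item In Variant A only, there are $c+1$ \emph{watchers}. Each has a private good, which she values at $1$, and she values every vertex good at $5/4$.
\end{itemize}
The surplus is $\sum_J(|J|-1)=c$.

Give every good a \emph{price}. Hubs have price $9$, private goods have price $1$, and the table gives the rest. Keepers value their two goods at their prices. Routers value the vertex goods they like at their prices. The table also gives the remaining values; a \emph{lead option} is an option of a lead index.
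\begin{center}\small
\begin{tabular}{lccc}
\toprule
&A&B&C\\
\midrule
Price of a lead option; of another option&$3/2$; $3/2$&$3$; $9/8$&$3$; $9/8$\\
Price of $e_w$ for a gate; for a non-gate&$3/2$; $5/4$&$3$; $2$&$3$; $2$\\
Collector's value for a lead option; for another&$\eta$; $\eta$&$6$; $1$&$6$; $1$\\
Router's value for a liked option in $X_j$; in $X_{j'}$&$3/2$; $1/8$&&\\
Router's value for a liked lead option; for another&&$3$; $1/8$&$2$; $1/8$\\
\bottomrule
\end{tabular}
\end{center}
For $p\in\{0,-\infty\}$, let $\eta=1/2$. Otherwise, let $1/\eta$ be the least positive integer for which $\eta^p(1-2^p)>n$; this integer is polynomial in $n$. Each variant uses at most eight distinct values, including zero. A test formula with $S$ atoms gives $m=O(cD+S)$.

In a positive allocation, the keepers of $j$ hold at least $D$ of the $D+1$ goods in $X_j\cup\{h_j\}$. Therefore
\begin{equation}\label{eq:one}
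\text{at most one good of $X_j$ is held by an agent who is not a keeper of $j$.}
\end{equation}
Call an allocation \emph{canonical} if it is positive and the collector of each block $J$ holds a good of $X_j$ for every $j\in J$.

\begin{lemma}\label{lem:fair}
Canonical allocations exist, and all have the same welfare. One of them satisfies $F$ if and only if the test formula is satisfiable.
\end{lemma}

\begin{proof}
In a canonical allocation, the collector of $J$ holds at least $|J|$ liked goods, and every other agent holds at least one. This accounts for all $n+c$ goods, so nobody holds anything else. The collectors thus hold exactly one option $g_{j,x_j}$ for each $j$, which defines $x$. The keepers of $j$ hold the rest of $X_j\cup\{h_j\}$, with $h_j$ going to keeper $(j,x_j)$. Each private good is held by its watcher, the only agent who likes it. The routers hold the vertex goods, one each. Every non-collector values her good at its price, so the multiset of utilities is the same in all canonical allocations.

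The router of $s$ holds $e_w$ for some arc $s\to w$. If $w\ne t$, the router of $w$ cannot hold $e_w$, so she holds the good of an out-neighbor. Continuing gives an $s$--$t$ path, since the network is acyclic. The router of each gate on this path holds the good of a non-gate. Conversely, any $x$ and any $s$--$t$ path yield a canonical allocation: routers on the path take the good of the next vertex, and all other routers take the good of their own vertex.

Only collectors have more than one good, so only their bundles can cause a violation of $F$. Besides the collector and the routers of gates, only keeper $(j,x_j)$ likes $g_{j,x_j}$, and she holds the more valuable hub. Consider the router $i$ of a gate with test $(j,Z)$. The only collector's bundle she values is the bundle $B$ for the block containing $j$. She likes two of its goods if the gate is closed, and one otherwise. This gives:
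\begin{center}
\begin{tabular}{lccc}
\toprule
&A (either $F$)&B ($F=\EFX$)&C ($F=\EFX_0$)\\
\midrule
$\tau_i(B)$ if the gate is closed&$3/2$&$3$&$17/8$\\
$\tau_i(B)$ otherwise&$\le1/8$&$0$&$\le2$\\
\bottomrule
\end{tabular}
\end{center}
In Variant C, the value $17/8$ arises by removing the third good of $B$, which she does not like. Compare these numbers with the prices of the vertex goods. She has a violation exactly when her gate is closed and she holds the good of a non-gate.

Hence the path of a canonical allocation satisfying $F$ has no closed gate. Conversely, the allocation built from $x$ and a path with no closed gate satisfies $F$.
\end{proof}

\begin{lemma}\label{lem:best}
In Variant A with $p=0$, canonical allocations have strictly higher welfare than every non-canonical \emph{EFX}$_0$ allocation. In all other cases, they have strictly higher welfare than every non-canonical allocation.
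\end{lemma}

\begin{proof}
It suffices to consider a positive non-canonical allocation $\A$.

\medskip\noindent\textbf{Case 1: $p<0$.}
By \eqref{eq:one}, every collector has utility $\eta$ or $2\eta$ in $\A$, and at least one has utility $\eta$. In a canonical allocation, collectors have utility $2\eta$ and everyone else has at least $1$. For $p=-\infty$, the two welfare values are thus at most $1/2$ and exactly $1$. For finite $p$, the sum of $p$-th powers is at least $\eta^p+(c-1)(2\eta)^p$ in $\A$, and at most $c(2\eta)^p+n$ in a canonical allocation. The first quantity is larger by the choice of $\eta$, so $\A$ has lower welfare.

\medskip\noindent\textbf{Case 2: $p=0$.}
Let $q(B)$ be the product of the prices of the goods in $B$. Then
\[
\prod_i v_i(A_i)=q(G)\prod_i\frac{v_i(A_i)}{q(A_i)}.
\]
We show that no ratio $v_i(A_i)/q(A_i)$ exceeds its value in a canonical allocation, and that one is smaller. All prices are at least $1$, so for these upper bounds we may ignore goods that their owner does not like. For non-collectors the canonical ratio is $1$.

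\emph{Keepers.} An option has price $\pi\ge9/8$, so $\pi+9\le9\pi$. Hence the ratio is at most $1$.

\emph{Routers in Variants B and C.} Each liked good either has price at least $2$ and value at most its price, or has price $9/8$ and value $1/8$. For a set $B$ of goods of the first kind, $v_i(B)\le q(B)$, since a sum of numbers that are at least $2$ is at most their product. Adding a good of the second kind raises the value by $1/8$ and the product by at least $1/8$. Hence the ratio is at most $1$.

\emph{Routers and watchers in Variant A.} Here $\A$ is EFX$_0$. If every watcher held a vertex good, then all $n$ agents would hold a non-private good. But there are only $m-(c+1)=n-1$ such goods. So some watcher has utility $1$. She values every vertex good at $5/4$, so EFX$_0$ forces every vertex good to form a singleton bundle. The owner of such a bundle has ratio at most $1$, and so does a watcher without a vertex good. By \eqref{eq:one}, a router without a vertex good holds at most one liked good worth $3/2$ and at most one worth $1/8$. Each has price $3/2$, and $3/2+1/8\le9/4$, so her ratio is at most $1$.

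\emph{Collectors.} By \eqref{eq:one}, a collector holds at most one option per index. In Variant A, her ratio is $2\eta/3$ with one option and $8\eta/9$ with both. In Variants B and C, suppose that she holds $r\le2$ non-lead options. Without a lead option her ratio is $r/(9/8)^r<2$. With a lead option it is $(6+r)/(3(9/8)^r)$, which for $r=0,1,2$ equals
\[
2<\frac{56}{27}<\frac{512}{243}.
\]
In every variant, the maximum requires an option for each index of her block. As $\A$ is not canonical, some collector falls strictly below it.
\end{proof}

By Lemmas~\ref{lem:fair} and~\ref{lem:best}, the test formula is satisfiable exactly when the answer to the compatibility problem is yes. For the optimization problem, it is satisfiable exactly when the output is a canonical allocation. Equivalently, the best welfare under $F$ reaches the canonical welfare.

\paragraph{Part (i).}
Take a Boolean formula with $D$ variables and a parameter $\ell\ge1$, and push its negations to the leaves. Let $c=2\ell$, so that $k\ge\ell$. We use $x_1,\dots,x_\ell$ to name the true variables. For each variable $z\in[D]$, replace its positive and negative occurrences, respectively, by
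\[
\bigvee_{j\le\ell}\big(x_j\notin[D]\setminus\{z\}\big)
\qquad\text{and}\qquad
\bigwedge_{j\le\ell}\big(x_j\notin\{z\}\big).
\]
Enforce distinctness by conjoining $(x_i\notin\{z\})\vee(x_j\notin\{z\})$ for all $i<j\le\ell$ and all $z$. The resulting test formula has polynomial size. It is satisfiable exactly when the original formula has a satisfying assignment with $\ell$ true variables.

\paragraph{Part (ii).}
Push negations to the leaves, and split the $\nu$ variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $D=2^{\lceil\nu/k\rceil}$, and let $x_j\in[D]$ encode an assignment to group $j$, so that every assignment has a code. A literal from group $j$ becomes the atom $x_j\notin Z$, where $Z$ contains the codes that falsify it. As $c$ is fixed, $m=O(2^{\nu/k})$. Writing down the instance takes time $m^2\poly(\nu)$. Since $k\ge3$, we have $k-\varepsilon>2$, so the total time is $O(2^{(k-\varepsilon)\nu/k})$. \qed

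\section{Proofs for Section~\ref{sec:faster}}
\subsection{Two Algebraic Lemmas}
Identify $G$ with $[m]$, and assume $c\ge0$.

\begin{lemma}\label{lem:coefficient}
Let $\mathbb F$ be a finite field of characteristic two with more than $2n$ elements. Let $Q_1,\dots,Q_n\in\mathbb F[y_1,\dots,y_m]$ have no constant term and be given by division-free arithmetic circuits of total size $S$. The coefficient of $y_1\cdots y_m$ in $\prod_iQ_i$ can be computed with $2^c\poly(m,S)$ field operations.
\end{lemma}

\begin{proof}
Let
\[
R=\mathbb F[y_{n+1},\dots,y_m]/(y_{n+1}^2,\dots,y_m^2),
\]
and let $\mathfrak a$ be its ideal of elements without constant term. Then $\mathfrak a^{c+1}=0$. Since the characteristic is two, every element of $\mathfrak a$ has square zero. Multiplication in $R$ is subset convolution, which takes $2^c\poly(c)$ field operations \cite{BHKK}.

Regard each $Q_i$ as a polynomial in $y=(y_1,\dots,y_n)$ over $R$. Put $Q=(Q_1,\dots,Q_n)$ and $P=\prod_iQ_i$. It suffices to compute the coefficient of $y_1\cdots y_n$ in $P$, an element of $R$, and read off its coefficient of $y_{n+1}\cdots y_m$.

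Let $L\in\mathbb F^{n\times n}$ have as entry $(i,g)$ the coefficient of the monomial $y_g$ in the original $Q_i$. Assume first that $L$ is invertible.

\emph{Step 1: Find a common zero.} Define $\alpha^{0}=0$ and $\alpha^{r+1}=\alpha^{r}-L^{-1}Q(\alpha^{r})$. We claim that the entries of $\alpha^r$ lie in $\mathfrak a$ and those of $Q(\alpha^r)$ lie in $\mathfrak a^{r+1}$. This holds for $r=0$, since the original polynomials have no constant term. If $\alpha$ has entries in $\mathfrak a$ and $\beta$ has entries in $\mathfrak a^{r+1}$, then
\[
Q(\alpha+\beta)\equiv Q(\alpha)+L\beta\pmod{\mathfrak a^{r+2}},
\]
because each original monomial of degree at least two changes by an element of $\mathfrak a\cdot\mathfrak a^{r+1}$. Taking $\beta=-L^{-1}Q(\alpha^r)$ proves the induction step. So $\alpha=\alpha^c$ has entries in $\mathfrak a$ and satisfies $Q(\alpha)=0$.

\emph{Step 2: Shift to the zero.} The coefficient of $y_1\cdots y_n$ is the same in $P(y+\alpha)$ as in $P(y)$. Indeed, the coefficient of $y_g$ in $(y_g+\alpha_g)^e$ is $1$ for $e=1$, and $0$ for every other $e$. For $e=2$ this uses characteristic two, and for $e\ge3$ it uses $\alpha_g^2=0$.

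\emph{Step 3: Take a determinant.} Each of the $n$ polynomials $Q_i(y+\alpha)$ has constant term zero. So only their linear parts contribute to the coefficient of $y_1\cdots y_n$ in their product. That coefficient is the permanent of the matrix $\big(\frac{\partial Q_i}{\partial y_g}(\alpha)\big)_{i,g\in[n]}$, which in characteristic two equals its determinant. The entries are obtained by differentiating the circuits gate by gate. A determinant over a commutative ring takes polynomially many ring operations \cite{Berkowitz}.

For general $L$, replace $Q_i$ by $Q_i+\lambda y_i$ with $\lambda\in\mathbb F$. The matrix $L+\lambda I$ is singular for at most $n$ values of $\lambda$. The desired coefficient is a polynomial in $\lambda$ of degree at most $n$. Compute it at $n+1$ other values and interpolate to $\lambda=0$.
\end{proof}

A \emph{menu} is an acyclic digraph with a source and a sink. Each arc has a nonnegative integer weight and may be labeled with a good. Every source--sink path must carry at least one good, and no good twice, so it describes a nonempty bundle. Given one menu per agent, a \emph{selection} consists of one such path from each menu, such that the bundles partition $G$. Its weight is the total weight of its arcs.

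\begin{lemma}\label{lem:menu}
Suppose that the menus have $S$ arcs in total, each of weight at most $M$. There is a randomized algorithm that runs in time $2^c\poly(m,S,M,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs one selection of each attainable weight.
\end{lemma}

\begin{proof}
Introduce a variable $\zeta$ and a variable $\xi_a$ for each arc $a$. Give an arc $a$ of weight $w$ the term $\xi_a\zeta^w$, multiplied by $y_g$ if it is labeled with $g$. Let $Q_i$ be the sum, over the source--sink paths of menu $i$, of the product of their terms. Dynamic programming along the menu gives a circuit for $Q_i$ of polynomial size. Every monomial of $Q_i$ contains a $y$-variable.

The coefficient of $\zeta^wy_1\cdots y_m$ in $\prod_iQ_i$ is a polynomial $P_w(\xi)$ of degree at most $S$. It has one monomial for each selection of weight $w$, and these monomials are distinct. So $P_w\ne0$ exactly when $w$ is attainable.

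Take the smallest field of characteristic two with more than $2(SM+S+n)$ elements, and choose the $\xi_a$ independently and uniformly from it. Apply Lemma~\ref{lem:coefficient} at $SM+1$ values of $\zeta$, and interpolate to obtain every $P_w(\xi)$. By the Schwartz--Zippel lemma, a nonzero $P_w$ evaluates to zero with probability at most $S/|\mathbb F|<1/2$. Repetition makes this error exponentially small.

To find a selection of an attainable weight $w$, go through the arcs and delete each one whose deletion leaves $w$ attainable. Each surviving arc lies in every surviving selection of weight $w$, so the surviving arcs form one selection. A union bound over the polynomially many tests completes the proof.
\end{proof}

Below, we always choose the error in Lemma~\ref{lem:menu} small enough for a union bound over all its applications.

\subsection{Proof of Theorem~\ref{thm:nash}}
\textbf{Step 1: Encode welfare by weights.}
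In a positive allocation, every bundle has size at most $c+1$, and at most $c$ bundles are not singletons. The \emph{type} of a bundle $B$ for agent $i$ is the pair $(|B|,v_i(B))$. There are at most $d$ singleton types, and at most $(c+2)^d$ types of size at most $c+1$.

Give the singleton types distinct weights from $1,n+1,\dots,(n+1)^{d-1}$. Give the other types distinct weights $(n+1)^d(c+1)^r$ with $0\le r<(c+2)^d$. The total weight of a positive allocation then determines how many bundles have each type, and hence its Nash welfare. So, for menus containing only positively valued bundles of size at most $c+1$, weighted by type, Lemma~\ref{lem:menu} finds a selection of maximum Nash welfare. The menus below have size at most a function of $c$ and $d$ times $\poly(m)$. Each application therefore takes time at most a function of $c$ and $d$ times $|\mathcal I|^{O(d)}$.

\medskip\noindent\textbf{Step 2: Compute the optimum.}
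Let the menu of agent $i$ scan the goods in order, taking or skipping each one. A node records the position in the scan and the type of the bundle taken so far, up to size $c+1$. At the end of the scan, each node of positive value has an arc to the sink with the weight of its type. All other arcs have weight zero. The selections are exactly the positive allocations, so Step~1 gives the maximum product of utilities.

\medskip\noindent\textbf{Step 3: Enumerate sketches.}
A \emph{sketch} consists of a family $\mathcal B$ of disjoint bundles with sizes between $3$ and $c+1$, and a set $T$ of further goods, such that
\[
|T|+\sum_{B\in\mathcal B}|B|\le 3c/2.
\]
The number of sketches is at most a function of $c$ times $m^{3c/2}$. For a sketch, let $\theta_i$ be the largest of $0$, the numbers $\tau_i(B)$ for $B\in\mathcal B$, and the numbers $v_i(a)$ for $a\in T$. A bundle is \emph{admissible} for $i$ if its value to $i$ is positive and at least $\theta_i$, and it is one of the following:
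\begin{itemize}
\item a singleton;
\item a member of $\mathcal B$;
\item a pair $\{a,b\}$ with $a\in T$ and $v_i(b)\le v_i(a)$.
\end{itemize}
List the admissible bundles as separate paths in the menus, and find a best selection by Step~1. Accept if, for some sketch, this selection attains the optimum from Step~2.

\medskip\noindent\textbf{Correctness.}
Suppose that we accept an allocation $\A$. The thresholds ensure EFX$_0$ toward the members of $\mathcal B$, and singletons cause no violation. Consider a pair $A_j=\{a,b\}$ with $a\in T$ and $v_j(b)\le v_j(a)$, and an agent $i\ne j$. We have $v_i(a)\le\theta_i\le v_i(A_i)$. If $v_i(b)>v_i(A_i)$, then moving $b$ to $i$ more than doubles her utility and leaves $j$ with at least half of hers. This contradicts optimality. So $\A$ is EFX$_0$.

Conversely, let $\A$ be optimal and EFX$_0$. Let $\mathcal B$ consist of its bundles of size at least three. From each of its pairs, put into $T$ one good that the owner values most. Since $\sum_i(|A_i|-1)=c$ and $|B|\le\frac32(|B|-1)$ for $|B|\ge3$, this is a sketch. EFX$_0$ gives $v_i(A_i)\ge\theta_i$ for every $i$. Thus $\A$ is a selection for this sketch, and we accept. \qed

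\subsection{Proof of Theorem~\ref{thm:separated}}
\textbf{Part (i).}
For a rational $\epsilon\in(0,1/2]$, we compute an allocation of welfare at least $(1-O(\epsilon))\OPT$, where the constant depends only on $p$. If $\epsilon$ is a sufficiently small constant multiple of $\gamma$, this must be the unique optimal allocation. We then check whether it satisfies $F$.

The menu of agent $i$ first chooses one of her positive item values $\mu$. It then scans the goods worth at most $\mu$ to her, with values rounded down to multiples of $\epsilon\mu/m$. Its nodes record $\mu$, the position, and the rounded value $\tilde u$ of the goods taken. For each $\mu$, there are at most $m^2/\epsilon+1$ possible values of $\tilde u$. At the end of the scan, nodes with $\tilde u>0$ have a \emph{final arc} to the sink. Only final arcs will have nonzero weight.

Every path with bundle $B$ has $\tilde u\le v_i(B)$. Every bundle with $v_i(B)>0$ has a path with $\tilde u\ge(1-\epsilon)v_i(B)$, obtained by choosing $\mu=\max_{g\in B}v_i(g)$. Let $\widetilde W$ be the largest $p$-mean of the rounded utilities of a selection. Then $\widetilde W\ge(1-\epsilon)\OPT$, so it suffices to approximate $\widetilde W$. Let $u_0$ and $u_1$ be the smallest and largest $\tilde u$ on any final arc.

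For $p=0$, give each final arc weight $\lfloor\log_{1+\epsilon}(\tilde u/u_0)\rfloor$. A selection of maximum weight has rounded welfare at least $\widetilde W/(1+\epsilon)$.

For $p<0$, try each $U=2^ru_0\le u_1$ with integer $r\ge0$. Delete the final arcs with $(\tilde u/U)^p>n$, give the others weight $\lceil\epsilon^{-1}(\tilde u/U)^p\rceil$, and find a selection of minimum weight. Consider the trial with $U\le\widetilde W<2U$. A best selection has
\[
\sum_i(\tilde u_i/U)^p=n(\widetilde W/U)^p\in[2^pn,\,n],
\]
so none of its arcs is deleted. For the selection we find, this sum is larger by at most $\epsilon n$. Its rounded welfare is therefore at least $(1+2^{-p}\epsilon)^{1/p}\,\widetilde W$. Keep the best allocation over all trials; it suffices to evaluate welfare to relative error $\epsilon$.

The menu sizes, the weights, and the number of trials are polynomial in $m$, $1/\epsilon$, and $\log(u_1/u_0)$. Lemma~\ref{lem:menu} now gives the claimed running time.

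\medskip\noindent\textbf{Part (ii).}
The case $n=1$ is trivial, so let $n\ge2$. Almost surely all values are positive, and the positive allocations are those without empty bundles. Put $h(u)=\ln u$ if $p=0$, and $h(u)=u^p/p$ otherwise. For a positive allocation, let
\[
\Phi(\A)=\sum_ih(v_i(A_i))=n\,h(W_p(\A)).
\]
On $(0,m]$ we have $h'(u)=u^{p-1}\ge m^{p-1}$.

Fix $i$ and $g$, and condition on all values except $v_i(g)$. Let $\Delta_{i,g}$ be the maximum of $\Phi$ over positive allocations with $g\in A_i$, minus its maximum over those with $g\notin A_i$. The first maximum increases with $v_i(g)$ at rate at least $m^{p-1}$, and the second is constant. Hence $\Pr[|\Delta_{i,g}|\le\beta]\le2\beta\phi m^{1-p}$ for every $\beta>0$. Set
\[
\beta=\frac{\delta}{4\phi m^{3-p}},\qquad\lambda=\frac{\delta}{2\phi m^2}.
\]
By a union bound, with probability at least $1-\delta$ we have $|\Delta_{i,g}|>\beta$ and $v_i(g)\ge\lambda$ for all $i$ and $g$.

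Assume this event, and let $\A^*$ be optimal. Any other positive allocation $\A$ differs from $\A^*$ in the owner of some good, so $\Phi(\A^*)-\Phi(\A)>\beta$. Both welfare values lie in $[\lambda,m]$, so the mean value theorem gives
\[
\beta<n\lambda^{p-1}\big(\OPT-W_p(\A)\big).
\]
Allocations that are not positive have welfare zero. Thus the instance is $\gamma$-separated for $\gamma=\beta\lambda^{1-p}/m^2$. On the same event, $u_1/u_0\le m^2/(\epsilon\lambda)$ in part (i), so that algorithm takes time $2^c\poly(m,\phi,1/\delta)$. We stop it if it exceeds this bound. Using $\delta/2$ both here and for the algorithm's own error gives the last claim. \qed

\section{Proofs for Section~\ref{sec:positive}}
\subsection{Proof of Theorem~\ref{thm:delta}}
Krentel \cite{Krentel} proved the following problem $\Delta_2^P$-complete: given a Boolean formula $\psi$ with ordered variables, is it satisfiable with its last variable $z^*$ true in the lexicographically largest satisfying assignment? Replace $\psi$ by $(z\wedge\psi)\vee(\neg z\wedge\neg z^*)$, where $z$ is a new first variable. Then convert to CNF in the standard way, placing the auxiliary variables last. This gives a satisfiable CNF formula with variables $z_1,\dots,z_r$, one of which is $z^*$. The answer is yes exactly when $z^*$ is true in its lexicographically largest satisfying assignment.

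\paragraph{The instance.}
Since $2^p-1<1$, there is a rational $b>1$ with $\sigma:=(2^p-1)b^p<1$. Note that $\sigma>2^p-1$. Fix a rational $\epsilon$ with $0<\epsilon\le1-\sigma$. Let $t$ be the larger of $3$ and the number of clauses. Choose positive integers $a$ and $H\ge a$, both polynomial in $t$, such that
\[
p\,a^pt^{p-1}>1\qquad\text{and}\qquad p\,aH^{p-1}<\sigma.
\]
Each variable $z_i$ has a good $h_i$. Each literal $\ell$ has a set $O_\ell$ of $t$ \emph{occurrence goods}, with a different one designated for each clause containing $\ell$. The agents are as follows, and all unlisted values are zero.
\begin{itemize}
\item Each literal $\ell$ has an agent who values every good of $O_\ell$ at $a$. The agent of $z_i$ values $h_i$ at $H+\epsilon4^{-i}$, and the agent of $\neg z_i$ values it at $H$.
\item Each clause has an agent who values each of its designated goods at $1$.
\item Each occurrence good $o$ has a \emph{reserve} agent, who values $o$ and a private good at $b$ each.
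\item An \emph{observer} values a private good and three goods of $O_{z^*}$ at $1$ each.
\end{itemize}

\paragraph{Optimal allocations.}
These maximize $\Phi=\sum_iv_i(A_i)^p$. Fix one. Every good goes to an agent who likes it, since otherwise moving it increases $\Phi$. So private goods go to their owners, and $h_i$ goes to the agent of $z_i$ or of $\neg z_i$. Call that literal true and the other false.

By concavity, the marginal contribution of a liked occurrence good to $\Phi$ is:
\begin{itemize}
\item at least $a^p(t^p-(t-1)^p)\ge p\,a^pt^{p-1}>1$ for the agent of a false literal;
\item exactly $1$ for a clause agent who has no other good;
\item exactly $\sigma$ for its reserve agent;
\item at most $2^p-1<\sigma$ for the observer, or for a clause agent who has another good;
\item at most $p\,aH^{p-1}<\sigma$ for the agent of a true literal.
\end{itemize}
No transfer of one good can increase $\Phi$. So the agent of each false literal $\ell$ holds all of $O_\ell$. Each satisfied clause has exactly one good, each unsatisfied clause has none, and the other occurrence goods go to their reserve agents. Every truth assignment is represented by an allocation of this form, and its value is
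\[
\Phi=C+(1-\sigma)\cdot(\text{number of satisfied clauses})+\sum_{i:\,z_i\text{ true}}\beta_i,
\]
where $\beta_i=(H+\epsilon4^{-i})^p-H^p$ and $C$ does not depend on the assignment.

Let $\rho=pH^{p-1}\epsilon\le\epsilon$. The mean value theorem gives $\rho4^{-i}/2\le\beta_i\le\rho4^{-i}$. Hence $\sum_i\beta_i<1-\sigma$, and $\sum_{j>i}\beta_j<\beta_i$ for each $i$. Every optimal allocation therefore represents the lexicographically largest satisfying assignment.

\paragraph{Fairness.}
In an optimal allocation, the only bundles with several goods are reserve agents' pairs and the sets $O_\ell$ for false literals $\ell$. A reserve agent's pair is worth at most $a\le H$ to the agent of a true literal. It is worth at most $1$ to a clause agent or the observer, each of whom has utility $1$. It is worth nothing to the remaining agents other than its owner. So nobody envies it. A set $O_\ell$ is worth at most $1$ to a clause agent, at most $b$ to a reserve agent, and nothing to other literal agents. Thus the only possible envy toward a non-singleton bundle is that of the observer toward $O_{z^*}$.

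If $z^*$ is true, every optimal allocation is EFX$_0$. If $z^*$ is false, one agent holds $O_{z^*}$. After the removal of a good that the observer likes, this bundle is still worth $2$ to the observer, whose utility is $1$. Then no optimal allocation is EFX.

\paragraph{Adjusting the surplus.}
Adding an agent who likes nothing lowers the surplus by one. Adding an agent who likes only two new goods, which nobody else likes, raises it by one. Optimal allocations give each good to an agent who likes it, so neither operation changes them on the original agents or creates envy. Polynomially many such additions make the surplus exactly $c$. \qed

\end{document}
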